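# Note on the Hardness of Estimating A Priori Quadratic Penalty Weights for Linear Constraints

Claude

*Autonomous unpublished manuscript*

Truemper's a priori weight for the quadratic exterior penalty function contains the factor $(\sqrt m+1)/2$, where $m$ is the number of constraints. We study the least factor that is valid for given linear inequalities and all objectives with a given multiplier bound. It is at least $\sqrt{n-1}/4$ for every consistent system of full column rank $n$. For each fixed $0<\delta<1$, it is NP-hard to distinguish systems where it is at most $\sqrt n\le m^\delta$ from systems where it is at least $1-\delta$ times Truemper's value. For linear objectives and homogeneous constraints, the least factor lies between $1/2$ and $(\sqrt m+1)/4$, and it is NP-hard to tell values near one end of this range from values near the other. Allowing a separate weight for each constraint removes neither the order $\sqrt m$ nor the hardness.

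## Introduction

This note concerns the problem

$$\max: f(x) \tag{1}$$

$$\text{ST}: Ax\le b, \tag{2}$$

where $f$ is a real function on $\mathbb R^n$, $A\ne0$ is an $m\times n$ matrix, and (2) is consistent. Let $v(x)=(Ax-b)_+$ be the vector of constraint violations. The quadratic exterior penalty function is

$$C(x,r)=f(x)-r\|v(x)\|_2^2. \tag{3}$$

Call $f$ *$r_0$-admissible* if the Lagrangian $f(x)+u^T(b-Ax)$ has a saddle point $(x^0,u^0)$ with $0\le u_i^0\le r_0$ for all $i$. Truemper [12, Theorem 1] proved, for nonlinear constraints as well, that no maximizer of (3) then violates a constraint by more than $\epsilon$ if

$$r=r_0\,h(m)/\epsilon,\qquad h(m)=(\sqrt m+1)/2. \tag{4}$$

This property is called $\epsilon$-convergence.

The factor $h(m)$ uses nothing about the constraints except their number. Since large weights make (3) badly conditioned, and $A$ is known in advance, one would like to compute a smaller factor from $A$. We show how little can be gained this way.

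- No system of rank $n$ admits a factor below $\sqrt{n-1}/4$ (Theorem 1).
- Unless P = NP, every valid polynomial-time rule returns at least $(1-\delta)h(m)$ on infinitely many systems for which $\sqrt n\le m^\delta$ would do. If the rule need only be valid for linear objectives, it still returns at least $(1-\delta)h(m)/2$ on infinitely many systems for which $(1+\delta)/2$ would do (Theorem 2 and Corollary 1). Thus both the exponent and the leading constant of (4) are optimal among efficient rules, apart from a factor 2 that concavity always saves.
- With a separate weight for each constraint, the average factor may have to be of order $\sqrt m$ already for linear programs in three variables. The least average is also hard to estimate (Theorem 3).

The closest earlier hardness result appears to be that of Alessandroni et al. [2], who show that finding the least exact quadratic penalty weight of a binary quadratic program is NP-hard. There the constrained problem is itself NP-hard, while here linear programs suffice and the gap covers essentially the whole possible range. Other condition measures of linear systems have also been studied: see Tunçel [13] for the inapproximability of the Vavasis–Ye measure, and [9] for the computation of Hoffman constants. Unlike our factor, these measures are not bounded in terms of $m$. The pattern responsible for $\sqrt m$, one large violation with many small ones, is implicit in the proof in [12] and also occurs for electrical flows [5]. Our reduction passes through a maximum feasible subsystem problem, whose approximability was studied in [3]. We need a version in which almost all inequalities can be satisfied in one case, and far fewer than $\sqrt m$ in the other.

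## Least Penalty Weight

This section defines the least factor, expresses it in terms of $A$, and bounds it from below for every system.

**Definition 1.** *$H(A,b)$ is the supremum of $r\|v(x^*)\|_\infty/r_0$ over all $r,r_0>0$, all $r_0$-admissible $f$, and all maximizers $x^*$ of $C(x,r)$. Restricting $f$ to concave or to linear functions defines $H_c(A,b)$ and $H_l(A,b)$. The argument $b$ is omitted when $b=0$.*

Each of these is the least number that can replace $h(m)$ in (4) for the class in question. For a nonzero vector $v\ge0$, and for a matrix $A$, put

$$\rho(v)=\frac{\|v\|_\infty\|v\|_1}{\|v\|_2^2},\qquad \rho(A)=\sup\{\rho((Ax)_+):(Ax)_+\ne0\}.$$

The computation behind (4) amounts to

$$\rho(v)\le h(k)\quad\text{if $v$ has at most $k$ nonzero entries.} \tag{5}$$

Indeed, let $\|v\|_\infty=1$ and $h=h(k)$. Since $s-hs^2\le1/(4h)$ for all $s$, we have $\|v\|_1-h\|v\|_2^2\le1-h+(k-1)/(4h)=0$. Equality holds when the other $k-1$ entries equal $1/(2h)$.

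**Proposition 1.** *For homogeneous constraints, $H(A)=2H_c(A)=\rho(A)$. In general, if $A_0\neq0$ consists of the rows active at some feasible point, then $H(A,b)\ge\rho(A_0)$ and $2H_c(A,b)\ge\rho(A_0)$.*

PROOF. Let $x^*$ maximize (3), and let $v=v(x^*)$. Comparison with $x^0$ and the saddle point inequality give

$$r\|v\|_2^2\le f(x^*)-f(x^0)\le r_0\|v\|_1.$$

If $f$ is concave, compare instead with $(1-s)x^*+sx^0$, whose violations are at most $(1-s)v$. Letting $s\downarrow0$ replaces the left side by $2r\|v\|_2^2$. This proves the upper bounds for $b=0$.

For the lower bounds, translate the feasible point to $0$. Take $z$ with $v=(A_0z)_+\ne0$, scaled so that it satisfies the inactive constraints. Let $u$ be the indicator vector of the constraints violated by $z$. For a closed set $S\ni0$ and $M\ge0$, the objective

$$f(x)=u^TAx-M\operatorname{dist}(x,S)$$

is 1-admissible, with saddle point $(0,u)$. The function $\psi(x)=u^TAx-r\|v(x)\|_2^2$ is concave and differentiable. Choose $M$ at least as large as $\|\nabla\psi(0)\|_2$ and $\|\nabla\psi(z)\|_2$.

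First let $S=\{0,z\}$ and $r=\|v\|_1/\|v\|_2^2$, so that $\psi(0)=\psi(z)$. Second, let $S$ be the line through $0$ and $z$, and let $r$ be half as large. Then $f$ is concave and $\nabla\psi(z)^Tz=0$. In both cases the gradient inequality gives $\psi(x)\le\psi(z)+M\operatorname{dist}(x,S)$, so $z$ maximizes (3). The values of $r\|v\|_\infty$ are $\rho(v)$ and $\rho(v)/2$, respectively. Q.E.D.

For $b=0$, the $r_0$-admissible linear objectives are $r_0u^TAx$ with $u\in[0,1]^m$. Their penalty functions attain a maximum, also when each constraint has its own positive weight, because a quadratic program that is bounded above has a solution. Setting the gradient to zero and rescaling $x$ gives

$$2H_l(A)=\sup\{\|\lambda\|_\infty:\ \lambda=(Ax)_+,\ A^T\lambda=A^Tu,\ u\in[0,1]^m\}. \tag{6}$$

The choice $u=\lambda$ yields the first inequality in

$$1\le2H_l(A)\le2H_c(A)=H(A)\le h(m). \tag{7}$$

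**Theorem 1.** *If $A$ has rank $n$ and (2) is consistent, then $H(A,b)\ge\sqrt{n-1}/4$ and $H_c(A,b)\ge\sqrt{n-1}/8$.*

PROOF. Let $g$ be standard normal, with density $\phi$ and distribution function $\Phi$. Let $\theta=3/5$ and

$$\chi(s)=4\theta\,\mathbb E(s+g)_++s^2-\theta^2-\mathbb E(s+g)_+^2.$$

Then $\chi(0)=4\theta\phi(0)-\theta^2-1/2>0.09$, and $\chi'(0)=2\theta-2\phi(0)$ lies in $(0,0.41)$. The second derivative $4\theta\phi+2-2\Phi$ is positive everywhere and at least 1 for $s\le0$. Hence $\chi\ge0.09-0.41^2/2>0$. By scaling, a normal variable $W$ with mean $\mu$ and standard deviation $\tau\ge0$ satisfies

$$\mathbb EW_+^2\le4\theta\tau\,\mathbb EW_++\mu^2-\theta^2\tau^2. \tag{8}$$

Assume $n\ge2$, and let $A_0$ consist of the rows active at a vertex of (2). Its range $V$ has dimension $n$. Let $\sigma$ be the largest value of any coordinate of any Euclidean unit vector in $V$, and let the unit vector $p\in V$ have $p_i=\sigma$. Let $\xi$ be a standard Gaussian vector in $\{w\in V:w_i=0\}$. The standard deviations $\tau_j$ of its coordinates satisfy $\tau_j\le\sigma$ and $\sum_j\tau_j^2=n-1$.

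Put $w=\theta\sqrt{n-1}\,p+\xi$, and sum (8) over the coordinates of $w$. The last two terms cancel, leaving $\mathbb E\|w_+\|_2^2\le4\theta\sigma\,\mathbb E\|w_+\|_1$. Also $\|w_+\|_\infty\ge w_i=\theta\sigma\sqrt{n-1}$. Therefore

$$\theta\sigma\sqrt{n-1}\;\mathbb E\|w_+\|_1\le\rho(A_0)\,\mathbb E\|w_+\|_2^2\le4\theta\sigma\rho(A_0)\,\mathbb E\|w_+\|_1,$$

and Proposition 1 applies. Q.E.D.

The identity matrix has $H=h(n)$, so Theorem 1 is asymptotically sharp within a factor 2.

## Estimation of the Least Weight

This section shows that systems near the top of (7) cannot be told efficiently from systems near the lower bounds just obtained. Inequalities are essential for this. If (2) consists of equations $Fx=0$, each written as two inequalities, then (6) gives $2H_l=\max_i\sum_j|\Pi_{ij}|$, where $\Pi$ is the orthogonal projector onto the range of $F$. That number is easy to compute.

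Three published results will be used.

**Fact 1** ([11, Theorem 10.5], with zero objective). *Let $F$ be an integer matrix with $n$ columns and all subdeterminants at most $\Delta$ in absolute value. If $Fx\le c$ and the system $Fz\le c'$ is consistent, then the latter has a solution with $\|z-x\|_\infty\le n\Delta\|c-c'\|_\infty$.*

**Fact 2** (set cover [6], [10], in gap form). *There is $c_0>0$ for which the following is NP-hard. Given an integer $\tau\ge1$ and sets $S_1,\dots,S_N$ whose union has at most $N$ elements, distinguish instances in which at most $\tau$ of the sets cover the union from instances in which every cover has at least $c_0\tau\log_2N$ sets.*

We call these *yes-instances* and *no-instances*.

**Fact 3** (the extractor of [7, Theorem 1.5], with error $1/4$). *There is a positive integer $c_1$ such that for all integers $a\ge2\beta\ge2$ there is a map $\mathrm{Ext}:\{0,1\}^a\times\{1,\dots,D\}\to\{0,1\}^\beta$, computable in polynomial time and with $D\le a^{c_1}$, that has the following property. If $|X|\ge2^{2\beta}$, the image of $X\times\{1,\dots,D\}$ contains at least three quarters of $\{0,1\}^\beta$.*

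The first lemma confines a linear program to a polyhedral cone, without letting the rows that define the cone contribute to $H_l$. It uses widely separated row scales, as layered least squares does [15].

**Lemma 1.** *Let $G$ and $B$ be integer matrices with $n$ columns, $m$ rows in total, and entries at most $K\ge1$ in absolute value. Let $R\ge1$, and suppose that $\rho((Gz)_+)\le R$ whenever $Bz\le0$ and $(Gz)_+\ne0$. Let $A$ consist of $G$ and the rows $M^lB_l$, where $B_1,\dots,B_k$ are the rows of $B$. If $0<\delta<1$, $\Delta=(nK)^n$ and $M\ge10mn^2K\Delta/\delta$, then $2H_l(A)\le(1+\delta)R$.*

PROOF. Put $\xi=n^2K\Delta/M$, so that $m\xi\le\delta/10$. Take $x,\lambda,u$ as in (6), with $\Lambda=\|\lambda\|_\infty>0$, and divide $x$ and $\lambda$ by $\Lambda$. Now $\|\lambda\|_\infty=1$, $B_lx\le M^{-l}$, and

$$\Lambda\,\lambda^TAz=u^TAz\le\|(Az)_+\|_1\qquad\text{for all }z. \tag{9}$$

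For $0\le i\le k$, let $Z_i$ be the cone of all $z$ such that $B_lz\le0$ for each $l>i$, with equality whenever $B_lx>0$. For $z\in Z_i$, the rows $M^lB_l$ with $l>i$ contribute nothing to either end of (9). The point $x$ violates the conditions defining $Z_i$ by at most $M^{-i-1}$. By Fact 1 there is $z^i\in Z_i$ at which each row of $G$ or $B$ differs from its value at $x$ by at most $\xi M^{-i}$.

Suppose first that $(Gx)_+$ has an entry equal to 1. Put $s=\|(Gx)_+\|_2^2\ge1$ and $v=(Gz^0)_+$. Then

$$\lambda^TAz^0\ge s-m\xi,\qquad\|v\|_\infty\ge1-\xi,\qquad\|v\|_2^2\le s+3m\xi.$$

Since $Bz^0\le0$, we have $\|v\|_1\le R\|v\|_2^2/\|v\|_\infty$. So (9) gives

$$\Lambda\le R(1+3m\xi)/(1-m\xi)^2\le(1+\delta)R.$$

Otherwise $M^iB_ix=1$ for some $i\ge1$. Then $B_iz^i>0$, so the system $z\in Z_i$, $B_iz=1$ is consistent. By Fact 1, applied at the origin, it has a solution with $\|z\|_\infty\le n\Delta$. At this $z$, the rows of $G$ and the rows $M^lB_l$ with $l<i$ have absolute value at most $\xi M^i$. So (9) gives $\Lambda(1-m\xi)\le1+m\xi$, and $\Lambda\le1+\delta$. Q.E.D.

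We next convert a set cover instance into a cone and a long list of linear forms. The ingredients are known: composition of a monotone satisfiability problem with itself (compare [1]), pairwise independent sampling [4], and gap amplification by dispersers [14], [16].

Fix an integer $\kappa\ge7$. By adding empty sets and adjusting $c_0$, assume that $N$ is a power of 2. Instances with bounded $N$, or with $c_0\tau\log_2N>N$, are easy and may be discarded. Asymptotic notation refers to $N\to\infty$. Put

$$d=c_1+1,\qquad P=N^d,\qquad\gamma=(c_0\log_2N)^d,\qquad q=P^{2\kappa}.$$

*The cone.* There is one variable $y_\sigma$ for each sequence $\sigma$ of at most $d$ indices from $\{1,\dots,N\}$. The variable of the empty sequence is called $t$, and the $P$ sequences of length $d$ are called leaves. The number $n$ of variables lies between $P$ and $2P$. Let $Bx\le0$ be the system

$$y_\sigma\ge0\quad(|\sigma|\ge1),\qquad y_\sigma\le\sum_{s:\,e\in S_s}y_{\sigma s}\quad\Big(|\sigma|<d,\ e\in\bigcup_sS_s\Big). \tag{10}$$

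It has at most $2n-2$ rows. The point $\bar x$ with coordinates $y_\sigma=|\sigma|$ has $t=0$ and satisfies $B_l\bar x\le-1$ for every row.

*The forms.* Identify the leaves with the field $\mathbb F$ of order $P$. Choose $Z\subseteq\mathbb F$ with

$$|Z|=\lceil2P/(\gamma\tau^d)\rceil\le3P/(\gamma\tau^d).$$

The *block* of a pair $(\alpha,\alpha')\in\mathbb F^2$ is the set $\{\alpha+\alpha'\zeta:\zeta\in Z\}$. Apply Fact 3 with $2^\beta=P^2$ and $a=(\kappa-1)\beta$, and identify $\{0,1\}^\beta$ with $\mathbb F^2$. There are $q$ indices $j=(\omega,\eta)\in\{0,1\}^a\times\mathbb F^2$. Let $T_j$ be the union of the blocks of the pairs $\mathrm{Ext}(\omega,i)+\eta$, $i=1,\dots,D$, and define

$$\ell_j(x)=t-P\sum_{\sigma\in T_j}y_\sigma. \tag{11}$$

Since $d$ and $\kappa$ are constants, the construction takes polynomial time.

**Lemma 2.** (a) *For a yes-instance there are a point $z$ with $Bz\le0$ and $t=1$, and a set $J$ of $(1-o(1))q$ indices, such that $\ell_j(z)=1$ for $j\in J$ and $\ell_j(z)\le0$ for $j\notin J$.*

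(b) *For a no-instance, at most $P^6$ of the forms $\ell_j$ are positive at any point $z$ with $Bz\le0$.*

PROOF. (a) Fix a cover with at most $\tau$ sets. Put $y_\sigma=1$ if all indices of $\sigma$ belong to the cover, and $y_\sigma=0$ otherwise. This point satisfies (10), and at most $\tau^d$ leaves are nonzero. Let $J$ consist of those $j$ for which $T_j$ contains no nonzero leaf. The forms then have the stated values.

For uniformly random $j$, each of the $D|Z|$ points listed in $T_j$ is uniform on $\mathbb F$, because $\eta$ is uniform. Hence

$$\Pr(j\notin J)\le D|Z|\tau^d/P\le3D/\gamma=O(1/\log N),$$

where we used $D\le(2\kappa d\log_2N)^{c_1}$.

(b) If $t\le0$, no form is positive. Let $t>0$, and call $\sigma$ large if $y_\sigma\ge t/N^{|\sigma|}$. If $\sigma$ is large and is not a leaf, then by (10) the indices $s$ with $\sigma s$ large form a cover. So there are at least $\gamma\tau^d$ large leaves. If $T_j$ contains one of them, then $\ell_j(z)\le0$.

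For a random pair $(\alpha,\alpha')$, the points $\alpha+\alpha'\zeta$ are uniform and pairwise independent. The number of $\zeta\in Z$ that give a large leaf has mean at least 2 and variance at most its mean. By Chebyshev's inequality, at most half of all pairs have a block without a large leaf. By Fact 3, for each $\eta$ there are fewer than $P^4$ strings $\omega$ for which all the pairs $\mathrm{Ext}(\omega,i)+\eta$ are of this kind. There are $P^2$ choices of $\eta$. Q.E.D.

We come to the main result.

**Theorem 2.** *Fix $0<\delta<1$. Consider integer $m\times n$ matrices $A$, with $m$ sufficiently large, that have rank $n\le m^\delta$ and for which $Ax<0$ is consistent. It is NP-hard to distinguish the cases*

$$H(A)\ge2H_l(A)\ge(1-\delta)h(m) \tag{12}$$

*and*

$$H(A)\le\sqrt n,\qquad2H_l(A)\le1+\delta. \tag{13}$$

*If the second inequality of (13) is dropped, this remains true for matrices with entries at most $m^2$ in absolute value.*

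PROOF. Take $\kappa\ge\max(7,2/\delta)$. Let $A$ have the rows

$$\sqrt q\,t,\qquad\ell_j\quad(\text{all }j),\qquad M_lB_l\quad(\text{all }l), \tag{14}$$

where the integers $M_l\ge q^2$ will be chosen at the end. Then $m=q+O(P)$, and $A$ has rank $n\le2P\le m^\delta$. Changing $t$ to $-1$ in $\bar x$ gives a solution of $Ax<0$.

*Yes-instances.* Take $z$ and $J$ from Lemma 2(a). Let $u$ be the indicator vector of the first row and the rows $\ell_j$, $j\in J$. Let $x$ maximize $u^TAx-\frac12\|(Ax)_+\|_2^2$, and put $\lambda=(Ax)_+$ and $\Lambda=\|\lambda\|_\infty$. Then $A^T\lambda=A^Tu$.

At $x$ we have $t\le\Lambda/\sqrt q$, and $y_\sigma\ge-\Lambda/q^2$ for every leaf. Hence $\ell_j(x)\le\Lambda/\sqrt q+\Lambda/q$ for every $j$. Only the first row and the rows in $J$ are positive at $z$, so

$$\sqrt q+|J|=u^TAz=\lambda^TAz\le\sqrt q\,\Lambda+q\Big(\frac{\Lambda}{\sqrt q}+\frac{\Lambda}{q}\Big)=(2\sqrt q+1)\Lambda.$$

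By (6), $2H_l(A)\ge\Lambda\ge(1-o(1))h(m)$. With (7), this proves (12).

*No-instances.* Let $v=(Ax)_+$ have $\|v\|_\infty=1$. Then $t\le1/\sqrt q$ and $B_lx\le q^{-2}$ for all $l$. The point $z=x+q^{-2}\bar x$ satisfies $Bz\le0$ and has the same coordinate $t$. Moreover $\ell_j(z)\le t$ and $\ell_j(x)\le\ell_j(z)+dP^2/q^2$. By Lemma 2(b),

$$\sum_j\ell_j(x)_+\le P^6/\sqrt q+dP^2/q\le1/2.$$

The remaining part $v'$ of $v$ therefore contains an entry 1, and it has fewer than $2n$ entries. By (5),

$$\rho(v)\le\rho(v')+1/2\le h(2n)+1/2\le\sqrt n.$$

Proposition 1 gives $H(A)\le\sqrt n$. The choice $M_l=q^2$ now proves the last assertion of the theorem.

For the second inequality of (13), let $G$ consist of the first $q+1$ rows of (14). Suppose $Bz\le0$ and $v=(Gz)_+\ne0$. Then $t>0$, and

$$\|v\|_\infty=\sqrt q\,t,\qquad\|v\|_1\le(\sqrt q+P^6)t,\qquad\|v\|_2^2\ge qt^2.$$

Thus the hypothesis of Lemma 1 holds with $R=1+1/P$. Choose $M_l=M^l$, where the integer $M\ge q^2$ meets the bound of that lemma for $\delta/2$. This choice does not depend on which case holds, and the $M_l$ have polynomially many digits. We obtain $2H_l(A)\le(1+\delta/2)(1+1/P)\le1+\delta$. Q.E.D.

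**Corollary 1.** *Suppose a polynomial-time algorithm assigns to each nonzero integer matrix $A$ a rational number $\hat h(A)\ge2H_l(A)$. Unless* P = NP, *for each $0<\delta<1$ there are infinitely many matrices that satisfy $n\le m^\delta$ and (13), and yet have $\hat h(A)\ge(1-\delta)h(m)$.*

PROOF. We may decrease $\delta$ to a rational number. If there were only finitely many such matrices, comparing $\hat h(A)$ with $(1-\delta)h(m)$ would distinguish (12) from (13) for all large $m$. Q.E.D.

The hypothesis holds whenever the weight $r_0\hat h(A)/(2\epsilon)$ assures $\epsilon$-convergence for all admissible linear objectives. By (7), it also holds whenever $r_0\hat h(A)/\epsilon$ does so for all admissible objectives.

## Separate Penalty Weights

Theorem 2 of [12] allows each constraint to be transformed before it is squared, and linear transformations amount to separate weights. In the proof above, the large violation comes from the single row $\sqrt q\,t$, so one might hope that a few large weights always suffice. This section shows that they do not.

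**Definition 2.** *A vector $w>0$ is safe for $A$ if, for every $u\in[0,1]^m$, every maximizer of $u^TAx-\sum_iw_i(A_ix)_+^2$ satisfies $A_ix\le1$ for all $i$. The infimum of $\frac1m\sum_iw_i$ over safe vectors is $\bar H(A)$.*

By scaling, $w$ is safe exactly when the weights $w_ir_0/\epsilon$ assure $\epsilon$-convergence for all $r_0$-admissible linear objectives over $Ax\le0$. Thus $\bar H(A)\le H_l(A)\le h(m)/2$.

**Theorem 3.** (a) *If $m=3q$ with $q$ a perfect square, there is an integer $m\times3$ matrix with $\bar H(A)\ge\sqrt m/21$.*

(b) *For fixed $0<\delta<1/2$ and integer matrices with $m$ sufficiently large, it is NP-hard to distinguish $\bar H(A)\ge\sqrt m/21$ from $H_l(A)\le m^\delta$.*

PROOF. For (b), start from (10) and (11), with $\kappa\ge\max(7,2/\delta)$. For (a), start from the single variable $t$, an empty matrix $B$, and $q$ forms $\ell_j=t$. In that case the conclusion of Lemma 2(a) holds with $|J|=q$.

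In both cases add two variables $s_1,s_2$, and put

$$Q_i(x)=s_2-2is_1+i^2t,\qquad i=1,\dots,q.$$

Append the rows $-Q_i$ to $B$. Let $G$ consist of the $q$ rows $\sqrt q\,(t-Q_i)$ and the $q$ rows $\ell_j$. Let $A$ be as in Lemma 1, with $1/2$ in place of $\delta$ and with an integer $M\ge4q^2$.

Suppose that $z$ and $J$ are as in Lemma 2(a), and that $w$ is safe. Denote the weights of the two groups of rows in $G$ by $w_i'$ and $w_j''$. Fix $k\in\{1,\dots,q\}$, and extend $z$ to a point $z^k$ by setting $s_1=k$ and $s_2=k^2$. Then $Q_i(z^k)=(k-i)^2$. So the only rows of $A$ that are positive at $z^k$ are $\sqrt q\,(t-Q_k)$ and the $\ell_j$ with $j\in J$.

Let $u$ be the indicator vector of the rows $\ell_j$, $j\in J$, and of the row $-M'Q_k$ of $A$, where $M'$ is the corresponding power of $M$. Let $x$ maximize the function in Definition 2, and put $\lambda_i=2w_i(A_ix)_+$. Then $A^T\lambda=A^Tu$.

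By safety, every row of $A$ is at most 1 at $x$. It follows that

$$\ell_j(x)\le\theta:=t+\frac1{2\sqrt q},\qquad t\le Q_k(x)+\frac1{\sqrt q}.$$

Comparison with the origin gives $u^TAx\ge0$, so $M'Q_k(x)\le|J|\theta$. If $\theta>0$, then $Q_k(x)\le\theta/4$, and hence $\theta\le2/\sqrt q$. In either case $\ell_j(x)_+\le2/\sqrt q$. Therefore

$$|J|=u^TAz^k=\lambda^TAz^k\le2\sqrt q\,w_k'+\frac4{\sqrt q}\sum_jw_j''.$$

Averaging over $k$ yields $\sum_iw_i\ge|J|\sqrt q/4$. In (a), $|J|=q$ and $m=3q$. For a yes-instance in (b), both equalities hold up to factors $1+o(1)$. Since $12\sqrt3<21$, we obtain $\bar H(A)\ge\sqrt m/21$.

Finally, take a no-instance and a point with $Bz\le0$. If $t\le0$, no row of $G$ is positive. Let $t>0$. As a function of $i$, the value $Q_i$ is quadratic with leading coefficient $t$. If $Q_i<t$ and $Q_k<t$ with $k\ge i+2$, interpolation gives $Q_{i+1}<t-t(k-i-1)\le0$, contrary to $Bz\le0$. So at most two of the rows $\sqrt q\,(t-Q_i)$ are positive. By Lemma 2(b) and (5), Lemma 1 applies with $R=h(P^6+2)$. It gives $H_l(A)\le R\le P^3\le m^\delta$. Q.E.D.

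Equations again behave differently. For $k$ homogeneous equations of rank $n$, the Kiefer–Wolfowitz theorem [8] provides $\pi\ge0$ with $\sum_i\pi_i=n$ and $\|v\|_\infty^2\le\sum_i\pi_iv_i^2$ for all residual vectors $v$. The weights $w_i=\frac{\sqrt n}2(1+k\pi_i/n)$ have mean $\sqrt n$ and satisfy

$$\sum_iw_iv_i^2\ge\frac{\sqrt n}2\Big(\frac{\|v\|_1^2}k+\frac{k\|v\|_\infty^2}n\Big)\ge\|v\|_1\|v\|_\infty.$$

They are safe, since the left side is at most $\|v\|_1$ at a maximizer. By Theorem 3(a), no bound in terms of $n$ alone exists for inequalities.

We close with a comment on scope. These results concern weights fixed a priori, when only a multiplier bound is known about the objective. For one given linear program, the violation at a given weight can be found by solving a quadratic program. Also, the bound $1+\delta$ in (13) and Theorem 3(b) use coefficients of exponential magnitude, though of polynomial length. We do not know whether they hold with polynomially bounded coefficients.
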